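# PRIVATE SUBGRAPH COUNTING WITH EXACT WEDGES: ODD THREADS AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several shuffle protocols for graph statistics release the wedge matrix $W=A^2$ with little noise and combine it with local reports of the adjacency matrix $A$. We ask which subgraph counts can profit from $W$ at all. We give the exact matrix to the analyzer of a non-interactive $\varepsilon$-local protocol and answer for every connected $k$-vertex pattern. An *odd thread* is a path or cycle of odd length that starts and ends at vertices of degree at least three and otherwise uses vertices of degree two. For $n^{-1/(k+1)}\le\varepsilon\le\varepsilon_0$, a pattern with an odd thread has minimax root mean squared error (RMSE) $\Theta(n^{k-1}/\varepsilon)$, which randomized response attains without $W$. Every other pattern gains a polynomial factor over that rate. The error is zero for $K_{1,j}$ and $K_{2,j}$, lies between $\Omega(\sqrt n)$ and $O(n^{3/2}/\varepsilon^2)$ for the triangle and the three-edge path, and is $\Theta(n^{k-2}/\varepsilon)$ in all remaining cases. The last rate covers every cycle of length $k\ge5$, even or odd. The lower bounds allow arbitrary randomizers of adjacency rows and come from one family of dense graphs that share both $W$ and their spectrum.

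## 1 INTRODUCTION

In the local model of edge differential privacy, each vertex of an $n$-vertex graph randomizes its own row of the adjacency matrix $A$. One round of randomized response counts any $k$-vertex pattern with error $O(n^{k-1})$ at fixed privacy (Suppakitpaisarn et al., 2025). A shuffler can add accurate common-neighbor counts, the entries of the *wedge matrix* $W=A^2$ (Imola et al., 2022; Fang & Yi, 2025).

Anonymous (2027) studies what $W$ does for cycles. That paper notes that even traces of $A$ are functions of $W$ and odd traces are not. It shows that exact wedges reduce the 5-cycle error from $n^4/\varepsilon$ to $O(n^{2.5}/\varepsilon)$ on certain random graphs, and asks whether other dense graphs remain $n^4$-hard.

We ask a broader question. *If the analyzer is given $W$ exactly, which patterns become easier to count, and by how much?* The answer limits every protocol built from wedge releases and local reports, whatever its wedge noise.

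Parity decides the answer, but it is the parity of the paths between branch vertices. An odd cycle has no branch vertex, and its trace is unchanged to first order by any perturbation that preserves $W$. An odd path between branch vertices does register such perturbations, and we show that they can be hidden from all local randomizers.

**Contributions.**

- **Odd-thread split.** Exact wedges improve on the rate $n^{k-1}/\varepsilon$ if and only if the pattern has no odd thread. We determine the minimax rate of every connected pattern except the triangle and $P_4$ (Theorem 1).
- **Cycles.** Every $C_k$ with $k\ge5$ has rate $\Theta(n^{k-2}/\varepsilon)$. Thus no family is $n^4$-hard for $C_5$, although the worst case is a factor $\sqrt n$ above the known random-graph bound.
- **Local lower bound.** Our bounds hold for arbitrary row randomizers and all $1/n\le\varepsilon\le\varepsilon_0$, even if the analyzer also knows the spectrum (Theorem 3).

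**Results and scope.** The upper bounds use only per-edge randomized response. The table therefore holds both in the full non-interactive local model and in the per-edge model of Anonymous (2027).

| Connected pattern | Examples | RMSE given $W$ | Status |
|---|---|---|---|
| Has an odd thread | triangle with a pendant edge, $K_4-e$, $K_4$, $K_{3,3}$ | $\Theta(n^{k-1}/\varepsilon)$ | tight |
| No odd thread, not listed below | $C_k$ and $P_k$ for $k\ge5$ | $\Theta(n^{k-2}/\varepsilon)$ | tight |
| $K_3$, $P_4$ | | $\Omega(\sqrt n)$, $O(n^{3/2}/\varepsilon^2)$ | exact rate open |
| $K_{1,j}$, $K_{2,j}$ | stars, $C_4$ | $0$ | exact |

## 2 PRELIMINARIES

**Differential privacy.** User $v\in[n]$ holds row $a_v$ of the adjacency matrix of a simple graph.

**Definition 1** (Local protocol). *In a non-interactive $\varepsilon$-local protocol, the users independently send messages with laws $R_v(\cdot\mid a_v)$. We require $R_v(\cdot\mid a)\le e^\varepsilon R_v(\cdot\mid a')$ whenever $a,a'$ differ in one entry. The randomizers may depend on public coins. The transcript $T$ consists of the coins and the messages.*

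**Definition 2** (Wedge risk). *Let $N_H(A)$ be the number of copies of $H$, not necessarily induced. Set*
$$\mathcal R_H(n,\varepsilon)=\inf\ \max_A\ \mathbb E\big[(\widehat N(T,A^2)-N_H(A))^2\big]^{1/2},$$
*where the infimum is over non-interactive $\varepsilon$-local protocols and all estimators $\widehat N$.*

Only the analyzer receives $W=A^2$. This oracle is an idealization and is not itself private. Its diagonal gives the degrees $d_v$.

**Primitives.** For $\varepsilon\le1$, debiased randomized response (Warner, 1965) gives $\widehat A=A+M$. Here $M$ is symmetric with zero diagonal, and its upper entries are independent, centered and bounded by $O(1/\varepsilon)$. For any such matrix and an absolute constant $C_0$,
$$\Pr\big[\|M\|_{\rm op}>\Lambda\big]\le4e^{-n},\qquad \Lambda:=C_0\sqrt n/\varepsilon \tag{1}$$
(Vershynin, 2018, Corollary 4.4.8).

**Graph notation.** Patterns are connected and have at least two vertices, and $P_k$ is the path on $k$ vertices. Write $\hom(H,A)=\sum_{\phi}\prod_{pq\in E(H)}A_{\phi(p)\phi(q)}$, summing over all $\phi:V(H)\to[n]$. Restricting to injective maps gives $\operatorname{inj}(H,A)=|\mathrm{Aut}(H)|\,N_H(A)$. Grouping maps by their fibers gives the standard identity (Lovász, 2012)
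$$\hom(H,A)=\sum_{\mathcal P}\operatorname{inj}(H/\mathcal P,A). \tag{2}$$
The sum is over partitions of $V(H)$ into independent sets, and $H/\mathcal P$ is the simple quotient graph. Constants depend only on $k=|V(H)|$, and $n$ is large in terms of $k$.

## 3 THE ODD-THREAD SPLIT

### 3.1 Threads and the classification

**Definition 3** (Thread). *A branch vertex has degree at least three. A thread is a path between two branch vertices, or a cycle through one branch vertex, whose other vertices all have degree two in the pattern. It is odd if it has an odd number of edges.*

In particular, an edge joining two branch vertices is an odd thread. If a pattern has a branch vertex, its edges are partitioned into threads and *pendant paths*, which run from a branch vertex through vertices of degree two to a leaf.

**Theorem 1** (Classification). *Let $H$ be connected with $k\ge2$ vertices. There is $\varepsilon_0(k)\in(0,1]$ such that the following hold for $n^{-1/(k+1)}\le\varepsilon\le\varepsilon_0$.*

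*(a) If $H$ has an odd thread, then $\mathcal R_H=\Theta(n^{k-1}/\varepsilon)$.*

*(b) If $H$ has no odd thread and is not $K_3$, $P_4$, $K_{1,j}$ or $K_{2,j}$, then $\mathcal R_H=\Theta(n^{k-2}/\varepsilon)$.*

*(c) We have $\mathcal R_{P_4}=3\mathcal R_{K_3}$, and both are $\Omega(\sqrt n)$ and $O(n^{3/2}/\varepsilon^2)$.*

*(d) If $H$ is $K_{1,j}$ or $K_{2,j}$, then $\mathcal R_H=0$.*

The upper bounds are proved in §4, and the lower bounds in §5 and Appendix A.

### 3.2 Patterns without odd threads

**Lemma 1** (Structure). *A pattern $H$ without an odd thread is an odd cycle, or is bipartite with all degrees on one side at most two. In the second case $\hom(H,A)$ is a function of $W$.*

*Proof.* A pattern without branch vertices is a path or a cycle. Otherwise, put all branch vertices on one side and alternate sides along each thread and pendant path. This is consistent because all threads are even.

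For the last claim, sum first over the images of the vertices on the low-degree side. A vertex with neighbors $p,q$ contributes $W_{\phi(p)\phi(q)}$, and a leaf with neighbor $p$ contributes $W_{\phi(p)\phi(p)}$. □

Odd traces are not functions of $W$. Among graphs with the same $W$, however, they change only at the highest order.

**Proposition 1** (Odd traces at fixed $W$). *If $A^2=A'^2$ and $k$ is odd, then*
$$\operatorname{tr}A^k-\operatorname{tr}A'^k=2^{1-k}\operatorname{tr}\big((A-A')^k\big).$$

*Proof.* Put $X=(A+A')/2$ and $Y=(A-A')/2$. Then $XY=-YX$ and $W=X^2+Y^2$. The left side equals $2\operatorname{tr}((X^2+Y^2)^{(k-1)/2}Y)$, and $X^2$ commutes with $Y$. For $i\ge1$ and odd $l$,
$$\operatorname{tr}(X^{2i}Y^l)=\operatorname{tr}(X^{2i-1}Y^lX)=-\operatorname{tr}(X^{2i}Y^l).$$
So only $2\operatorname{tr}Y^k$ survives the binomial expansion. □

### 3.3 From homomorphisms to subgraph counts

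By (2), a subgraph count also involves the quotients of the pattern. These almost always have odd threads, which explains why even cycles of length at least six are as hard as odd ones.

**Lemma 2** (Hard quotients). *For $H$ as in Theorem 1(b), identifying some two nonadjacent vertices gives a graph with an odd thread.*

*Proof.* Such an $H$ has $k\ge5$, as Lemma 1 leaves only the listed exceptions for $k\le4$. By the same lemma, it suffices to produce a non-bipartite graph with a branch vertex.

In an odd cycle, identify two vertices at distance two. This gives $C_{k-2}$ with a pendant edge. Otherwise $H$ is bipartite but not complete bipartite, so two of its vertices are at distance three. Identifying them gives a connected graph that contains a triangle and has at least four vertices. □

## 4 ESTIMATORS FROM EXACT WEDGES

### 4.1 Construction

The matrix $W$ fixes the eigenvalues of $A$ up to sign. The deflation estimator of Anonymous (2027) uses the known sign of the top eigenvalue, which suffices on random graphs. For arbitrary graphs, we read the signs of all large eigenvalues from $\widehat A$.

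**Algorithm 1** (Trace estimator for odd $k$).

1. Write $W=\sum_\mu\mu\Pi_\mu$, where $\Pi_\mu$ projects onto the eigenspace $V_\mu$.
2. For each $\mu>\Lambda^2$, compress $\widehat A$ to $V_\mu$. Let $\hat s_\mu$ be the number of positive eigenvalues of the compression minus the number of negative ones.
3. With $K=\sum_{\mu\le\Lambda^2}\mu^{(k-1)/2}\Pi_\mu$, return $\sum_{\mu>\Lambda^2}\mu^{k/2}\hat s_\mu+\langle K,\widehat A\rangle$.

### 4.2 Accuracy

**Theorem 2** (Odd traces). *For odd $k\ge3$ and $\varepsilon\le1$, Algorithm 1 estimates $\operatorname{tr}A^k$ on every graph with RMSE $O(n^{k/2}/\varepsilon^{k-1})$.*

*Proof.* The matrix $A$ preserves $V_\mu$ and has eigenvalues $\pm\sqrt\mu$ there. Defining $s_\mu$ from $A$ as in Step 2, we have
$$\operatorname{tr}A^k=\sum_{\mu>\Lambda^2}\mu^{k/2}s_\mu+\langle K,A\rangle.$$
If $\|M\|_{\rm op}\le\Lambda$, Weyl's inequality gives $\hat s_\mu=s_\mu$ for all $\mu>\Lambda^2$. The error in the first sum never exceeds $2(\operatorname{tr}W)^{k/2}\le2n^k$, so by (1) it contributes $o(1)$ to the RMSE. The remaining error is $\langle K,M\rangle$, whose second moment is $O(\|K\|_F^2/\varepsilon^2)$. Finally,
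$$\|K\|_F^2\le\Lambda^{2(k-2)}\operatorname{tr}W=O(n^k/\varepsilon^{2k-4}).\qquad\square$$

### 4.3 Extension to all patterns

We use the usual plug-in calculation, in the form of Anonymous (2027, Lemma 6).

**Lemma 3** (Plug-in). *If $F$ has $j\le k$ vertices and $n^{-1/(k+1)}\le\varepsilon\le1$, then $\operatorname{inj}(F,\widehat A)$ estimates $\operatorname{inj}(F,A)$ with RMSE $O(n^{j-1}/\varepsilon)$.*

*Proof.* Expand in $M$. Consider the terms that use $M$ on a given set of $f\ge1$ edges spanning $s$ vertices. They form a combination of $O(n^s)$ orthogonal monomials with coefficients $O(n^{j-s})$, so their $L^2$ norm is $O(n^{j-s/2}\varepsilon^{-f})$. Since $f-1\le(s-2)(s+1)/2$ and $s\le k$, we have $\varepsilon^{-(f-1)}\le n^{(s-2)/2}$. □

*Proof of the upper bounds in Theorem 1.* Part (a) is Lemma 3.

For (b), solve (2) for $\operatorname{inj}(H,A)$ and apply Lemma 3 to the proper quotients. By Lemma 1, the remaining term $\hom(H,A)$ is known exactly or is an odd trace with $k\ge5$. In the latter case Theorem 2 gives error $O(n^{k-2}/\varepsilon)$, because $(k-2)/(k+1)\le(k-4)/2$.

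For (c), apply Theorem 2 to $6N_{K_3}=\operatorname{tr}A^3$. With $d$ the degree vector, the quantity
$$N_{P_4}+3N_{K_3}=\sum_{u<v}A_{uv}(d_u-1)(d_v-1)=\tfrac12\mathbf 1^\top Wd-\|d\|^2+\tfrac12\mathbf 1^\top d$$
is a function of $W$. Hence $\mathcal R_{P_4}=3\mathcal R_{K_3}$.

For (d), we have $\operatorname{inj}(K_{1,j},A)=j!\sum_u\binom{d_u}j$ and $\operatorname{inj}(K_{2,j},A)=j!\sum_{u\ne v}\binom{W_{uv}}j$. □

## 5 LOCAL LOWER BOUND WITH EXACT WEDGES

**Theorem 3** (Lower bound). *Let $1/n\le\varepsilon\le\varepsilon_0(k)$. Then $\mathcal R_H=\Omega(n^{k-1}/\varepsilon)$ for the patterns of Theorem 1(a), and $\mathcal R_H=\Omega(n^{k-2}/\varepsilon)$ for those of Theorem 1(b). Both bounds hold on graphs of minimum degree $\Omega(n)$, even if the analyzer is also given the spectrum of $A$.*

We need many graphs with exactly the same square, so that the edges on which they differ cannot be located.

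**The hard family.** Let $\rho=4^{-k}/(256k)$ and let $t$ be even with $2\le t\le\rho n/3$. Put $m=\lfloor\rho n/t\rfloor\ge3$ and $\kappa=2mt\in[\rho n,2\rho n]$. Partition the vertices into sets $S,S'$ of size $2\kappa$ and sets $Z_1,Z_2$ of size at least $n/3$. Write $Z=Z_1\cup Z_2$.

Split each of $S$ and $S'$ into a left and a right half. Split each half into $2m$ *groups* of $t$ vertices, of which $m$ are positive and $m$ negative. Vertices inherit the sign of their group. The vertices of $S$ also get *colors*. Each positive group has $t/2$ vertices of color $11$ and $t/2$ of color $00$. Each negative group has $t/2$ of color $10$ and $t/2$ of color $01$.

The base graph $B$ has three kinds of edges:

- all edges inside $Z$;
- all edges between a vertex of $S$ and a vertex of $S'$ of the same sign;
- all edges between a vertex of color $c_1c_2$ and $Z_i$, whenever $c_i=1$.

For $s=\pm1$, an *$s$-matching* is a perfect matching of the groups. It pairs left with right groups of $S$ so that their signs multiply to $s$, and left with right groups of $S'$ so that their signs multiply to $-s$. Let $E$ be the adjacency matrix that joins matched groups completely. The family $\mathcal G^s$ consists of all the graphs $B+E$ obtained from $s$-matchings.

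**Lemma 4** (Common square). *All graphs in $\mathcal G^+\cup\mathcal G^-$ have the same square and the same spectrum.*

*Proof.* The entry $(E^2)_{uw}$ is $t$ if $u,w$ share a group and zero otherwise. The entry $(BE)_{uw}$ is zero for $w\in Z$, and otherwise counts the $B$-neighbors of $u$ in the group matched to that of $w$. It is $t/2$ for $u\in Z,w\in S$. It is zero for $u\in Z,w\in S'$, and also when $u,w$ both lie in $S$ or both in $S'$. If $u\in S'$ and $w\in S$ have sign product $p$, then
$$(BE+EB)_{uw}=t\,\mathbf 1[p=s]+t\,\mathbf 1[p=-s]=t.$$
So $(B+E)^2$ depends on neither $s$ nor the matching.

The difference of two members is supported on left–right pairs, so its odd powers have trace zero. By Proposition 1, the members agree in the traces of all powers. □

*Proof sketch of Theorem 3.* Passing from $\mathcal G^-$ to $\mathcal G^+$ raises the homomorphism count of a $j$-vertex pattern by $\Theta(n^{j-1}t)$ if it has an odd thread, and otherwise leaves it unchanged (Lemma 5). To detect $s$, users would have to report on the signs of their partners. After a random relabeling, their base rows carry no information about those signs, and the two transcript laws are close for $t$ up to order $1/\varepsilon$ (Lemma 8). A testing argument concludes. Appendices A.1–A.4 give the full proof. □

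**Corollary 1** (Limits of wedge shuffling). *The bounds of Theorem 3 hold for any protocol whose analyzer's view can be sampled from $W$ and a non-interactive $\varepsilon$-local transcript.*

The analyzer of Definition 2 can simulate such a view, which proves the corollary. It covers the wedge shuffle of Imola et al. (2022) and the pair-indexed wedge release of Fang & Yi (2025), since in both the law of the shuffled messages for a pair $\{u,v\}$ depends only on $W_{uv}$. Imola et al. mention $j$ triangles sharing an edge as a further use of wedge shuffling. For $j\ge2$ the shared edge is an odd thread, so the worst-case rate is no better than that of randomized response.

**Remark 1** (Scope). The bounds concern worst-case graphs and pure, non-interactive local reports. They do not extend to arbitrary shuffle protocols, which can emulate central mechanisms (Bitansky et al., 2025).

## 6 RELATED WORK

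**Local graph counting.** The closest work is Anonymous (2027), from which we take the exact-wedge oracle and the idea of deflation. Its lower bounds use per-edge channels, and tolerate a wedge oracle only when it has Gaussian noise of order at least $n/\varepsilon$. Without an oracle, non-interactive bounds of order $n^{k-1}$ were proved for triangles by Eden et al. (2023) and for cliques by Suppakitpaisarn et al. (2025).

With interaction and fixed $\varepsilon$, Chen & Peng (2026) obtain the optimal rate $\Theta(n^{k-3/2})$ for every pattern. Exact wedges are therefore a factor $\sqrt n$ worse than interaction in case (a) of Theorem 1, and a factor $\sqrt n$ better in case (b).

**Graphs with equal squares.** Erdős et al. (2012) and Azogagh et al. (2024) give heuristics that reconstruct a graph from $W$ by choosing eigenvalue signs. Algorithm 1 uses the same idea, with the signs supplied by randomized response. Kim & Kirkland (2023) study binary matrices with equal Gram matrices. Our family is in the spirit of switching constructions for cospectral graphs (Godsil & McKay, 1982).

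**Permutation mixtures.** Han & Niles-Weed (2024) show that a randomly permuted product law is close to the product of its marginals. Lemma 6 is a statement of this kind, proved directly, in which both ends of each matched pair are observed through different channels.

## 7 CONCLUSION

Odd threads determine which connected patterns gain from the wedge matrix, and Theorem 1 gives the rate for all but two of them. Those two reduce to one problem that we have not resolved: the triangle error given exact wedges, which at fixed privacy lies between $\sqrt n$ and $n^{3/2}$. We also do not determine the optimal rates for $\varepsilon<n^{-1/(k+1)}$.

## REFERENCES

Anonymous. Differentially private cycle counting: Local lower bounds and shuffle estimators. Submission to *ICLR*, 2027.

S. Azogagh, Z. A. Birba, J. Desharnais, S. Gambs, M.-O. Killijian, and N. Tawbi. GRAND: Graph reconstruction from potential partial adjacency and neighborhood data. arXiv:2412.02329, 2024.

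N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint 2025/1442, 2025.

X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. In *ICALP*, 2023.

D. Erdős, R. Gemulla, and E. Terzi. Reconstructing graphs from neighborhood data. In *ICDM*, 2012.

J. Fang and K. Yi. Counting subgraphs under shuffle differential privacy. In *CCS*, 2025.

C. D. Godsil and B. D. McKay. Constructing cospectral graphs. *Aequationes Mathematicae*, 25, 1982.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

J. Imola, T. Murakami, and K. Chaudhuri. Differentially private triangle and 4-cycle counting in the shuffle model. In *CCS*, 2022.

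S. Kim and S. Kirkland. Gram mates, sign changes in singular values, and isomorphism. arXiv:2304.07868, 2023.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

V. Suppakitpaisarn, D. Ponnoprat, N. Hirankarn, and Q. Hillebrand. Counting graphlets of size $k$ under local differential privacy. In *AISTATS*, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60, 1965.

## A TECHNICAL APPENDIX

Appendix A.1 separates the counts, and Appendices A.2–A.3 compare the transcripts. Appendix A.4 proves Theorem 3, and Appendix A.5 treats the triangle.

### A.1 The count gap

**Lemma 5** (Count gap). *Let $F$ be connected with $2\le j\le k$ vertices. For $A^\pm=B+E^\pm\in\mathcal G^\pm$, put $\delta_F=\hom(F,A^+)-\hom(F,A^-)$. Then $|\delta_F|=O(n^{j-1}t)$. If $F$ has no odd thread, then $\delta_F=0$. If it has one and $t/n$ is below a small constant, then $\delta_F\ge c\,n^{j-1}t$ with $c=c(k)>0$.*

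*Proof.* The case without an odd thread follows from Lemmas 1 and 4.

*Linearization.* Let $L(X)$ be the derivative of $\hom(F,\cdot)$ at $B$ in direction $X$. Each $E^\pm$ has maximum degree $t$. So $L(E^\pm)=O(n^{j-1}t)$, and the terms that use $E^\pm$ on two or more edges of $F$ total $O(n^{j-2}t^2)$. This proves the bound on $|\delta_F|$.

Let $\psi$ and $\psi'$ be the sign vectors of $S$ and $S'$, extended by zero, and put
$$\Delta=\psi\psi^\top-\psi'\psi'^\top.$$
The coefficient of $X_{uw}$ in $L(X)$ depends only on rows $u$ and $w$ of $B$. These rows are constant on each color class of $S$ and each sign class of $S'$.

Over an ordered pair of color classes with sign product $p$, the entries of $E^+-E^-$ sum to $p\kappa t/4$. Over an ordered pair of sign classes of $S'$ with sign product $p$, they sum to $-p\kappa t$. The matrix $(t/\kappa)\Delta$ has the same sums, and both matrices vanish elsewhere. Hence
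$$\delta_F=(t/\kappa)L(\Delta)+O(n^{j-2}t^2). \tag{3}$$

*Reduction to odd threads.* Assume that $F$ has an odd thread. Every vertex of $Z$ has equally many positive and negative neighbors in $S$. It follows that $B\psi=\kappa\psi'$ and $B\psi'=\kappa\psi$. Therefore
$$B\Delta=-\Delta B,\qquad B^2\Delta=\kappa^2\Delta,\qquad\Delta\mathbf 1=0.$$
The derivative of $B^\ell$ in direction $\Delta$ is $\sum_{i=0}^{\ell-1}B^i\Delta B^{\ell-1-i}$. By these identities, it is $\kappa^{\ell-1}\Delta$ for odd $\ell$ and zero for even $\ell$.

In $\hom(F,B)$, sum out the non-branch vertices. A thread of length $\ell$ becomes an entry of $B^\ell$, and a pendant path becomes an entry of $B^\ell\mathbf 1$. The product rule gives
$$L(\Delta)=\sum_{\tau\text{ odd thread}}L_\tau,\qquad L_\tau=\kappa^{\ell-1}\sum_{\phi\in\mathrm{Hom}(F-\tau,B)}\Delta_{\phi(p)\phi(q)}.$$
Here $\tau$ has length $\ell$ and ends $p,q$, with $p=q$ for a cycle. The graph $F-\tau$ is obtained by deleting the edges and interior vertices of $\tau$.

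*Positivity.* If $p,q$ are adjacent in $F-\tau$, then $L_\tau=0$, because $S$ and $S'$ are independent in $B$. In that case the edge $pq$ is another odd thread, whose deletion leaves its ends nonadjacent. It thus suffices to show $L_\tau\ge c'n^j$ whenever $p,q$ are equal or are nonadjacent in $F-\tau$.

Let $\nu=\ell-1+|\{p,q\}|$ be the number of vertices of $\tau$, and call the other $j-\nu$ vertices *outer*. All neighbors of $p$ and $q$ in $F-\tau$ are outer. Each end has at least two such neighbors if $p\ne q$, and at least one if $p=q$.

Maps that send some outer vertex into $S\cup S'$ contribute at most $64k\,\kappa^{\nu+1}n^{j-\nu-1}$ to $|L_\tau|$. Now fix a homomorphism of the outer vertices into $Z$, and sum over $\phi(p)$ and $\phi(q)$. As $S'$ has no neighbors in $Z$, only images in $S$ contribute.

- If $p=q$, each admissible image contributes $1$. All $\kappa/2$ vertices of color $11$ are admissible.
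- If $p\ne q$, the sum is a product of two factors. The factor for $p$ is the sum of $\psi$ over its admissible images. It equals $\kappa/2$ if the images of its outer neighbors meet both $Z_1$ and $Z_2$, and zero otherwise. The same holds for $q$.

All these contributions are nonnegative. If $p\ne q$, choose two outer neighbors of $p$ and two of $q$. Some assignment of the outer vertices to $Z_1,Z_2$ splits both pairs, since a graph with at most two edges is bipartite. If $p=q$, take any assignment. At least $(n/4)^{j-\nu}$ injective maps respect it, and they are homomorphisms because $Z$ is a clique. Thus
$$L_\tau\ge\kappa^\nu n^{j-\nu}\big(4^{-k}-64k\kappa/n\big)\ge\tfrac12\,4^{-k}\rho^kn^j.$$
Substituting in (3) finishes the proof. □

### A.2 Mixtures over a random matching

**Lemma 6** (Near independence). *Let $\mathcal X,\mathcal Y$ be disjoint sets of size $m\ge3$. For each $x\in\mathcal X\cup\mathcal Y$, let $P_{xy}$, with $y$ ranging over the opposite set, be mutually absolutely continuous laws with average $\bar P_x$. Put $D_x(y,y')=\chi^2(P_{xy}\|P_{xy'})$, and let $b^4$ be the average of $D_x(y,y')^4$ over all triples.*

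*Draw a uniform perfect matching $\pi$ between $\mathcal X$ and $\mathcal Y$, and then independent $\omega_x\sim P_{x,\pi(x)}$ for all $2m$ elements $x$. For an absolute constant $C$,*
$$\mathrm{KL}\Big(\mathrm{Law}(\omega)\,\Big\|\,\bigotimes_x\bar P_x\Big)\le C(b+b^4).$$

*Proof.* Assume $b<\infty$. By the chain rule, the divergence is at most $\sum_xI(\omega_x;\omega_{-x})$. By symmetry it suffices to bound the sum over $x\in\mathcal X$.

Fix $x$ and generate $\pi$ as follows. Draw a uniform matching $\pi_0$ and an independent uniform $z\in\mathcal Y$. Put $y=\pi_0(x)$ and $w=\pi_0(z)$. Replace the pairs $xy,wz$ by $xz,wy$, doing nothing if $z=y$. The result is uniform, and $\omega_x$ is independent of $\pi_0$. Writing $\omega_*$ for the outputs other than $\omega_x,\omega_y$, we get
$$I(\omega_x;\omega_{-x})\le I(\omega_x;\omega_{-x}\mid\pi_0)\le I(\omega_x;\omega_y\mid\pi_0)+I(\omega_x,\omega_y;\omega_*\mid\pi_0). \tag{4}$$

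*First term.* For any $u$, put $f_{uv}=dP_{uv}/d\bar P_u-1\in L^2(\bar P_u)$ and $\alpha_u=\frac1m\sum_v\|f_{uv}\|^2$. Then $\sum_vf_{uv}=0$, and convexity gives $\|f_{uv}\|^2\le\frac1m\sum_{v'}D_u(v,v')$.

Given $\pi_0$, the outputs $\omega_x,\omega_y$ have marginals $\bar P_x,\bar P_y$. Since $\mathrm{KL}\le\chi^2$, their mutual information is at most
$$m^{-2}\Big\|\sum_zf_{xz}\otimes f_{y,\pi_0(z)}\Big\|^2.$$
Condition on $y$ and separate the summand $z=y$. The sum of $\langle f_{xz},f_{xz'}\rangle$ over distinct $z,z'\ne y$ equals $\|f_{xy}\|^2-\sum_{z\ne y}\|f_{xz}\|^2$, which has absolute value at most $m\alpha_x$. The same holds with $x,y$ exchanged. The rest of $\pi_0$ is uniform, so
$$\mathbb E\Big\|\sum_{z\ne y}f_{xz}\otimes f_{y,\pi_0(z)}\Big\|^2\le m^2\alpha_x\alpha_y\Big(\frac1{m-1}+\frac1{(m-1)(m-2)}\Big)\le3m\alpha_x\alpha_y.$$
The first term of (4) is therefore at most
$$\mathbb E_y\big[2m^{-2}\|f_{xy}\|^2\|f_{yx}\|^2+6\alpha_x\alpha_y/m\big].$$
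By Cauchy–Schwarz, its sum over $x$ is $O(b^2)$.

*Second term.* Fix $\pi_0$ and put $Q=\bigotimes_{u\ne x,y}P_{u,\pi_0(u)}$. Given $z$, the vector $\omega_*$ is independent of $(\omega_x,\omega_y)$ and has a density $1+g_z$ with respect to $Q$. We have $g_y=0$. Every other $g_z$ is centered and depends only on coordinates $z$ and $w=\pi_0(z)$. These pairs are disjoint, so the $g_z$ are orthogonal. For all $z$,
$$\|g_z\|^2=(1+D_z(x,w))(1+D_w(y,z))-1.$$

Let $p_z$ be the posterior probability of $z$ given $(\omega_x,\omega_y)$. Comparing the conditional law of $\omega_*$ with $Q$ bounds the mutual information by
$$\mathbb E\Big\|\sum_zp_zg_z\Big\|^2=\sum_z\mathbb E[p_z^2]\,\|g_z\|^2.$$
Let $r_z$ be the density of $P_{xz}\otimes P_{yw}$ with respect to a common measure, and let $\bar r$ be the average of the $r_z$. With $w'=\pi_0(z')$, convexity gives
$$m^2\,\mathbb E[p_z^2]=\int\frac{r_z^2}{\bar r}\le\frac1m\sum_{z'}(1+D_x(z,z'))(1+D_y(w,w')).$$
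The sum over $x$ of the second term of (4) is thus at most
$$\mathbb E\Big[(1+D_x(z,z'))(1+D_y(w,w'))\big\{(1+D_z(x,w))(1+D_w(y,z))-1\big\}\Big],$$
where $x,z,z',\pi_0$ are independent and uniform. Each of the four index triples is uniform on its range, so each $D$ has fourth moment at most $2b^4$. Every monomial in the expansion has between one and four factors $D$. Hölder's inequality gives $O(b+b^4)$. □

### A.3 Indistinguishability

Fix an $\varepsilon$-local protocol and its public coins. Assign the vertices of the hard family to users by a uniformly random bijection $\lambda$. Two groups *face* each other if they lie in opposite halves of $S$, or in opposite halves of $S'$.

For facing groups $x,y$, let $P_{xy}$ be the joint law of the messages of the users in $x$ when $x$ is matched to $y$. This law depends on $\lambda$. Because $S$ and $S'$ are independent in $B$, **permuting users among the groups facing $x$ does not change the $B$-rows of the users in $x$.** Both proofs below rest on this fact.

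**Lemma 7** (One group). *If $\varepsilon t$ is below a small absolute constant, then for all $y,y'$ facing $x$,*
$$\mathbb E_\lambda\big[\chi^2(P_{xy}\|P_{xy'})^4\big]\le\eta^4,\qquad\eta:=C_1\varepsilon^2t^2,$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $y\ne y'$, and pair the vertices of $y$ with those of $y'$. Condition on $\lambda$ up to swaps within these pairs. The remaining randomness is a uniform $\xi\in\{\pm1\}^t$.

For a user $v$ in $x$, let $R_v^0$ be the law of its message on its $B$-row. Let $h_\xi$ be the log density, relative to $R_v^0$, of its law after the users of $y$ are added to that row. For $y'$ the log density is $h_{-\xi}$. By privacy, almost everywhere $|h_\xi|\le\varepsilon t$, and flipping one coordinate of $\xi$ changes $h_\xi$ by at most $2\varepsilon$.

For a fixed message, $U_v=h_\xi-h_{-\xi}$ has mean zero in $\xi$ and bounded differences $4\varepsilon$. McDiarmid's inequality gives $\Pr_\xi[|U_v|>u]\le2e^{-u^2/(8\varepsilon^2t)}$. Integrating the tail yields
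$$\mathbb E_\xi\exp\big(U_v^2/(24\varepsilon^2t)\big)\le2.$$

For $\varepsilon t\le1/2$, the $\chi^2$ divergence between the two laws of this user is
$$\int(e^{U_v}-1)^2e^{h_{-\xi}}\,dR_v^0\le8\int U_v^2\,dR_v^0.$$
Multiplying over users gives $1+\chi^2(P_{xy}\|P_{xy'})\le e^J$, where $J=8\sum_v\int U_v^2\,dR_v^0$.

Put $J_0=192\varepsilon^2t^2$. Jensen's inequality, over the $t$ users and their messages, gives $\mathbb E_\xi e^{J/J_0}\le2$. If $J_0\le1/8$, then $(e^J-1)^4\le J^4e^{4J}\le CJ_0^4e^{J/J_0}$. Taking expectations proves the lemma. □

**Lemma 8** (Whole transcript). *Let $P^s_\lambda$ be the transcript law given $\lambda$, under a uniform $s$-matching. If $\varepsilon t$ is below a small absolute constant, then $\mathbb E_\lambda\mathrm{TV}(P^+_\lambda,P^-_\lambda)\le1/2$.*

*Proof.* Given $\lambda$, the messages from $Z$ are independent of the others and their law does not depend on $s$, so we omit them. Let $Q^s_x$ be the average of $P_{xy}$ over the $m$ partners that an $s$-matching allows for $x$. Put $Q^s=\bigotimes_xQ^s_x$.

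A uniform $s$-matching consists of four independent uniform matchings between sets of $m$ groups. For $\eta\le1$, Lemmas 6 and 7 and Pinsker's inequality give
$$\mathbb E_\lambda\mathrm{TV}(P^s_\lambda,Q^s)=O(\sqrt\eta). \tag{5}$$

It remains to compare $Q^+$ with $Q^-$. Fix $x$. Let $Q_x=(Q_x^++Q_x^-)/2$, which is the average of $P_{xy}$ over all $2m$ facing groups, and let $f_y=dP_{xy}/dQ_x-1$. Put $\zeta_y=s$ if an $s$-matching allows $y$ as the partner of $x$. The squared Hellinger distance satisfies
$$\mathsf H^2(Q_x^+,Q_x^-):=\int\Big(\sqrt{dQ_x^+}-\sqrt{dQ_x^-}\Big)^2\le\int\frac{(dQ_x^+-dQ_x^-)^2}{2\,dQ_x}=\frac1{2m^2}\Big\|\sum_y\zeta_yf_y\Big\|^2_{L^2(Q_x)}.$$

Condition on $\lambda$ up to a permutation of the $2m$ facing groups, and index these groups by their sets of users. The functions $f_y$ are then fixed, while $\zeta$ is a uniform balanced sign vector. Since $\mathbb E\zeta_y\zeta_{y'}=-1/(2m-1)$ for $y\ne y'$ and $\sum_yf_y=0$,
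$$\mathbb E_\zeta\Big\|\sum_y\zeta_yf_y\Big\|^2=\frac{2m}{2m-1}\sum_y\|f_y\|^2.$$
Convexity and Lemma 7 give $\mathbb E_\lambda\sum_y\|f_y\|^2\le2m\eta$. Hence $\mathbb E_\lambda\mathsf H^2(Q_x^+,Q_x^-)\le2\eta/m$.

There are $8m$ groups, $\mathsf H^2$ is subadditive over products, and $\mathrm{TV}\le\mathsf H$. So $\mathbb E_\lambda\mathrm{TV}(Q^+,Q^-)\le4\sqrt\eta$. Together with (5), this gives $\mathbb E_\lambda\mathrm{TV}(P^+_\lambda,P^-_\lambda)=O(\varepsilon t)$. □

### A.4 Proof of Theorem 3

Choose $c_*=c_*(k)\le\rho/3$ small enough that Lemma 5 applies when $t\le c_*n$ and Lemma 8 applies when $\varepsilon t\le c_*$. Put $\varepsilon_0=c_*/2$, and let $t$ be the largest even integer at most $c_*/\varepsilon$. For $1/n\le\varepsilon\le\varepsilon_0$, we have $t\ge2$ and $c_*/(2\varepsilon)\le t\le c_*n$. All graphs in the family have minimum degree at least $\kappa\ge\rho n$.

Inverting (2) gives
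$$\operatorname{inj}(H,\cdot)=\hom(H,\cdot)-\sum_{\{u,v\}\notin E(H)}\hom(H/uv,\cdot)+\sum_Fc_F\hom(F,\cdot).$$
Here $H/uv$ identifies the distinct vertices $u,v$. The last sum is over connected graphs on at most $k-2$ vertices, with coefficients depending only on $H$. Apply Lemma 5 to any $A^+\in\mathcal G^+$ and $A^-\in\mathcal G^-$.

- If $H$ has an odd thread, the first term dominates, and $N_H(A^+)-N_H(A^-)\ge g$ for some $g=\Theta(n^{k-1}t)$.
- If $H$ is as in Theorem 1(b), the first term does not change. Each $\delta_{H/uv}$ is nonnegative, and by Lemma 2 one of them is at least $cn^{k-2}t$. The last sum changes by $O(n^{k-3}t)$. So $N_H(A^-)-N_H(A^+)\ge g$ for some $g=\Theta(n^{k-2}t)$.

In both cases a fixed threshold separates the counts on the two families, with margin $g/2$ on each side. Relabeling does not affect the counts.

Draw $s$, $\lambda$ and the $s$-matching uniformly, and reveal $\lambda$ to the analyzer. By Lemma 4, $\lambda$ determines $W$ and the spectrum. By Lemma 8, for every value of the public coins, any test of $s$ errs with probability at least $1/4$. Comparing $\widehat N$ with the threshold is such a test, and it errs only if $|\widehat N-N_H|\ge g/2$. The average squared error is thus at least $g^2/16$, so some graph has RMSE at least $g/4$. □

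### A.5 The lower bound in Theorem 1(c)

The hexagon on $1,\dots,6$ has the same square as the two triangles on $\{1,3,5\}$ and $\{2,4,6\}$ (Azogagh et al., 2024; Anonymous, 2027). Place one of these two graphs, independently and uniformly, on each of $\lfloor n/6\rfloor$ disjoint sets of six users, and leave the other users isolated. The matrix $W$ is then constant.

Given the transcript, the choices remain independent. Changing one choice alters four entries in each of six rows, so its posterior odds lie in $[e^{-24\varepsilon},e^{24\varepsilon}]$. Each choice contributes zero or two triangles. For $\varepsilon\le1$, the posterior variance of the triangle count is therefore $\Omega(n)$, and $\mathcal R_{K_3}=\Omega(\sqrt n)$. This completes the proof of Theorem 1. □
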